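# A CONVEX MERIT FUNCTION OF POLYNOMIAL COMPLEXITY FOR MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the reduction of a monotone equilibrium problem to a convex inequality can be carried out at polynomial cost. The feasible set is a convex body in the unit ball of $\mathbb R^n$, and the bifunction is continuous, and convex and 1-Lipschitz in its second argument. We construct a convex function $g$ that vanishes exactly on the solution set and satisfies $g\ge G^2/112$, where $G$ is the dual gap function. A randomized method evaluates $g$ with accuracy $\tau$ from $\mathrm{poly}(n,1/\tau)$ exact subgradients. No error bound or strong monotonicity is assumed. The price is that $g$ is guaranteed to be small only where $G\le 2^{-Cn}$. For bounded convex merit functions of polynomial cost with a dimension-free lower estimate, this exponent is shown to be optimal up to a factor $\log n$. Dimension-free estimates on both sides force exponential cost, and NP-hardness under randomized reductions. Two examples complete the paper.

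2020 *Mathematics Subject Classification.* 90C33, 90C25, 90C60, 47H05.

*Key words and phrases.* Equilibrium problems, most violated constraint, merit function, oracle complexity.

## 1. Introduction

Let $K$ be a compact convex set with nonempty interior in the closed unit ball $\mathbf B$ of $\mathbb R^n$. Consider a continuous bifunction $f:K\times K\to\mathbb R$ such that, for all $x,x',y\in K$:

P1. $f(x,x)=0$.

P2. $f(y,\cdot)$ is convex.

P3. $|f(y,x)-f(y,x')|\le\|x-x'\|$.

P4. $f(x,y)+f(y,x)\le0$, that is, $f$ is monotone.

The radius of $\mathbf B$ and the constant in P3 are normalizations. The equilibrium problem (EP) reads

$$\text{Find }\ \bar x\in K\ \text{ such that }\ f(\bar x,y)\ge0\ \text{ for all }y\in K. \tag{1.1}$$

The associated convex feasibility problem (CFP) asks for a common point of the sets $\{x\in K:f(y,x)\le 0\}$, $y\in K$. In terms of the *dual gap function* $G$, it is

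$$\text{Find }\ \bar x\in K\ \text{ such that }\ G(\bar x):=\max_{y\in K}f(y,\bar x)\le0. \tag{1.2}$$

The next statement combines [14, Theorem 2.1] with Ky Fan's inequality [9].

**Proposition 1.1.** *EP and CFP have the same solution set $S$, and $S\neq\emptyset$.*

Thus EP is a single convex inequality. The projection method of Iusem and Sosa [14] and the proximal-like methods of Bao, Fang and Li [6] use this inequality through a *most violated constraint control*. At an iterate $x$, they need a point $y\in K$ satisfying one of two conditions:

(1) *Absolute control* [14, 6]: $f(y,x)\ge G(x)-\tau$, with a small $\tau>0$.

(2) *Relative control* [6]: $f(y,x)\ge\eta\,G(x)$, with a fixed $\eta\in(0,1)$.

With the second control and suitable error bounds, linear convergence is proved in [6]. Both controls amount to evaluating $G$, although $f(\cdot,x)$ need not be concave.

The same difficulty runs through the theory of merit functions. The primal gap function and its regularizations [4, 11, 17] are computed by convex minimization, but are nonconvex in general. The dual gap function and Fitzpatrick's function [10] are convex, but are defined by nonconcave maximization. Convexity and tractability are known to coexist under additional structure, as in convex minimization, saddle point problems and the conic representable operators of Juditsky and Nemirovski [15].

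One approximate solution of a monotone problem can be found in polynomial time [19]. This is true even for Lipschitz variational inequalities whose CFP is merely solvable, although testing a given point for CFP is coNP-hard without monotonicity [1]. To our knowledge, the following question has remained open.

*Is every monotone EP equivalent to a convex inequality whose left side controls $G$ and can be evaluated at polynomial cost?*

We answer it affirmatively and determine the price. The construction consists of two algorithms. They access $f$ through an oracle $F:K\to\mathbf B$ that returns a subgradient of $f(y,\cdot)$ at $y$:

$$f(y,x)\ge\langle F(y),x-y\rangle\quad\text{for all }x,y\in K. \tag{1.3}$$

Such a map exists by P1–P3. Fix an integer $m\ge1$ and a number $\rho\in(0,1/3]$.

**Algorithm 1.2.**

**Step 0:** Take $\theta\in\mathbf B$, put $t_j:=(3m)^{-j}$ for $0\le j\le m$, and set $i:=1$;

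**Step 1:** By the deterministic procedure of Lemma 2.2, find points $y_l\in K$ and weights $\lambda_l\ge0$ with sum 1 such that

$$\sum_l\lambda_l\langle F(y_l)-mt_i\theta,\;y_l-y\rangle\le t_i\quad\text{for all }y\in K; \tag{1.4}$$

**Step 2:** Put $z_i:=\sum_l\lambda_ly_l$;

**Step 3:** If $i<m$, increase $i$ by 1 and go to **Step 1**. Otherwise return $z(\theta):=(z_1+\dots+z_m)/m$.

**Algorithm 1.3.**

**Step 0:** Take $x\in K$, and put $U:=[-3,3]^n$ and $M:=(n/\rho)\log(1/\rho)$;

**Step 1:** At the points of the grid $U\cap(mn)^{-1}\mathbb Z^n$, let

$$\psi(\theta):=\begin{cases}\max\{\langle\theta,z(\theta/2)\rangle,\ 3\|\theta\|-4\},&\|\theta\|\le2,\\ 3\|\theta\|-4,&\|\theta\|>2.\end{cases}$$

Extend $\psi$ to $U$ by affine interpolation on the standard (Kuhn) triangulation of the grid. Values of $\psi$ are computed only on demand;

**Step 2:** By sampling, estimate the value and the gradient at $x$ of

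$$\hat g(x):=\frac1M\log\left(\frac1{\operatorname{vol}\mathbf B}\int_Ue^{M(\langle\theta,x\rangle-\psi(\theta))}\,d\theta\right)-\rho-\frac7m; \tag{1.5}$$

**Step 3:** Return the estimated tangent affine function if it is nonnegative at $x$, and the zero function otherwise.

The main observation is that a *Minkowski average* of many level sets of $G$ has a tractable support function, because the errors made at consecutive levels telescope. Algorithm 1.2 approximates this support function. Formula (1.5), the familiar log-Laplace smoothing of a conjugate function, turns the approximation into an exactly convex function. Summing over scales gives the following results.

- There is a convex $g$ with $G^2/112\le g\le \mathrm d(\cdot,S)$. A randomized method computes its value, and an almost most violated linear constraint, with accuracy $\tau$ from $\mathrm{poly}(n,1/\tau)$ oracle calls. Moreover, $g\le\gamma$ wherever $G\le2^{-C_\gamma n}$ (Theorem 3.4).
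- Suppose that bounded convex functions separate, with a fixed margin, the points with $G\ge1/1600$ from those with $G\le2^{-k}$. Evaluating them with accuracy of order $1/k$ costs at least $\exp(\Omega(n/k))$ calls, and for large $k$ the cost $\exp(O(n\log k/k))$ is attainable, both up to polynomial factors (Theorem 4.5).
- If $k$ is fixed and the operator is given by a program, no such functions can be evaluated in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4.7).

Evaluating $g$ involves solving perturbed copies of EP. It therefore provides a tractable convex description of the whole solution set, rather than a faster way to find one solution.

Hiding a random direction by concentration of measure is a standard device. The closest use known to us is the lower bound of Kornowski and Shamir [16] for black-box smoothing. The new ingredient in our lower bounds is a monotone gluing of three gradient maps that can be iterated. The passage from oracle bounds to NP-hardness through list decoding follows Dobzinski and Vondrák [8].

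Section 2 collects the tools. Algorithms 1.2 and 1.3 are analyzed in Section 3, the lower bounds are proved in Section 4, and Section 5 gives two examples.

## 2. Notations and preliminaries

For a nonempty compact convex set $Z$, we write $\mathrm d(\cdot,Z)$ for its distance function and $\sigma_Z$ for its support function. Then

$$\mathrm d(x,Z)=\max_{\theta\in\mathbf B}\{\langle\theta,x\rangle-\sigma_Z(\theta)\}. \tag{2.1}$$

We put $[t]_+:=\max\{t,0\}$. Logarithms are natural, and the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. By P1–P3, $G$ is convex and 1-Lipschitz, and $0\le G\le2$.

The *cost* of a method is the maximal number of its calls to the oracle $F$ at points of $K$. The answers are exact, and methods are assumed to be measurable.

**Definition 2.1.** Let $g:K\to\mathbb R$ be convex and let $\tau>0$.

(i) A method *evaluates $g$ with accuracy $\tau$* if, given $x\in K$, it returns with probability at least $2/3$ a number within $\tau$ of $g(x)$.

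(ii) An affine function $\ell$ is a *$\tau$-cut* of $g$ at $x$ if $\ell\le g+\tau$ on $K$ and $\ell(x)\ge g(x)-\tau$.

A $\tau$-cut gives $g(x)$ within $\tau$. It is the analogue of the absolute control for the inequality $g\le0$.

The first lemma provides the accuracy certificates of Nemirovski, Onn and Rothblum [19]. We include the short proof of the version needed here.

**Lemma 2.2.** *Let $\Phi:K\to2\mathbf B$ and $\nu\in(0,1)$. A deterministic procedure with $O(n\log(2/\nu))$ evaluations of $\Phi$ finds points $y_l\in K$ and weights $\lambda_l\geq 0$ with sum 1 such that $\sum_l\lambda_l\langle\Phi(y_l),y_l-y\rangle\le\nu$ for all $y\in K$.*

*Proof.* Start with $K_1:=K$. Let $y_l$ be the centroid of $K_l$, and put $K_{l+1}:=\{y\in K_l:\langle\Phi(y_l),y-y_l\rangle\le0\}$. If $\Phi(y_l)=0$, the point $y_l$ alone suffices. Otherwise $\operatorname{vol}K_{l+1}\le(1-1/e)\operatorname{vol}K_l$ by [12].

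After $O(n\log(2/\nu))$ steps the volume is below $(\nu/4)^n\operatorname{vol}K$. Hence, for each $y\in K$, some point $y'\in y+\frac\nu4(K-y)$ has been cut off at some step $l$. Then

$$\langle\Phi(y_l),y_l-y\rangle<\langle\Phi(y_l),y'-y\rangle\le\nu.$$

The minimax theorem now gives the weights. □

The next result is due to Applegate and Kannan [2]; see also [7, Section 4].

**Lemma 2.3.** *Let $h:[-3,3]^n\to\mathbb R$ be $\alpha$-Lipschitz and uniformly within $\beta$ of a concave function, and let $\nu\in(0,1)$. With $e^{O(\beta)}\mathrm{poly}(n,\alpha,1/\nu)$ evaluations of $h$ and arithmetic operations, one can generate a point whose law is within total variation distance $\nu$ of the law with density proportional to $e^h$.*

If $u$ is uniformly distributed on the unit sphere of $\mathbb R^{n-1}$ and $\|z\|\le1$, then (cf. [5, Lemma 2.2])

$$\mathbb P\{|\langle u,z\rangle|>t\}\le2e^{-(n-1)t^2/2}\quad\text{for each }t\in(0,1). \tag{2.2}$$

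A map $F$ is *firmly nonexpansive* if $\langle F(y)-F(y'),y-y'\rangle\ge\|F(y)-F(y')\|^2$ for all $y,y'$, or equivalently, if $2F-I$ is nonexpansive. By Minty's theorem [18], $I-(I+A)^{-1}$ is defined on all of $\mathbb R^n$ and is firmly nonexpansive whenever $A$ is maximal monotone.

## 3. Complexity analysis of Algorithms 1.2 and 1.3

Throughout this section, P1–P4 and (1.3) are in force. Put

$$C_i:=\{x\in K:G(x)\le t_i\}\quad(0\le i\le m),\qquad Q:=\frac1m(C_1+\dots+C_m).$$

The sets $C_i$ are compact, convex and decreasing, so $S\subseteq C_m\subseteq Q\subseteq C_1$.

**Lemma 3.1.** *Algorithm 1.2 has cost $O(nm^2\log(3m))$, and*

$$|\langle\theta,z(\theta)\rangle-\sigma_Q(\theta)|\le\frac2m\quad\text{for each }\theta\in\mathbf B.$$

*Proof.* Since $mt_i\le1/3$, Lemma 2.2 applies in Step 1 and gives the stated cost. Fix $i$ and $y\in K$. Using P2, P4, (1.3) and (1.4) in turn, we obtain

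$$f(y,z_i)\le-\sum_l\lambda_lf(y_l,y)\le\sum_l\lambda_l\langle F(y_l),y_l-y\rangle\le t_i+mt_i\langle\theta,z_i-y\rangle\le3mt_i=t_{i-1}.$$

Thus $z_i\in C_{i-1}$. Next, let $x\in C_i$. Then $\langle F(y_l),x-y_l\rangle\le f(y_l,x)\le t_i$ for each $l$, so (1.4) with $y=x$ gives $mt_i\langle\theta,x-z_i\rangle\le2t_i$. Consequently,

$$\sigma_{C_i}(\theta)-\frac2m\le\langle\theta,z_i\rangle\le\sigma_{C_{i-1}}(\theta).$$

Averaging over $i=1,\dots,m$ yields

$$\sigma_Q(\theta)-\frac2m\le\langle\theta,z(\theta)\rangle\le\sigma_Q(\theta)+\frac{\sigma_{C_0}(\theta)-\sigma_{C_m}(\theta)}m\le\sigma_Q(\theta)+\frac2m.$$

This proves the lemma. □

Define $g_{m,\rho}:=[\hat g]_+$, with $\hat g$ as in (1.5). Algorithm 1.2 is deterministic, so this function depends only on $K$, $F$, $m$ and $\rho$.

**Lemma 3.2.** *The function $g_{m,\rho}$ is convex, and*

$$G(x)-6\rho-\frac{15}m\le g_{m,\rho}(x)\le2\,\mathrm d(x,C_m)\quad\text{for each }x\in K. \tag{3.1}$$

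*Proof.* By Hölder's inequality, $\hat g$ is convex, and hence so is $g_{m,\rho}$. Let

$$\Psi(\theta):=\max\{\sigma_Q(\theta),\,3\|\theta\|-4\}.$$

This function is convex and 3-Lipschitz. Since $|\sigma_Q(\theta)|\le\|\theta\|$, it equals $\sigma_Q(\theta)$ for $\|\theta\|\le1$ and $3\|\theta\|-4$ for $\|\theta\|\ge2$. By Lemma 3.1, $|\psi-\Psi|\le4/m$ on the grid. The simplices of the triangulation have diameter at most $1/m$, so

$$|\psi-\Psi|\le\frac7m\quad\text{on }U. \tag{3.2}$$

Fix $x\in K$ and put $\phi(\theta):=\langle\theta,x\rangle-\Psi(\theta)$. Then $\phi(0)=0$, and $\phi(\theta)\le-2(\|\theta\|-2)$ for $\|\theta\|\ge2$. Hence $\phi$ attains its maximum $\phi^*\ge0$ at some $\theta^*\in2\mathbf B$, and (2.1) gives

$$\mathrm d(x,Q)\le\phi^*\le2\,\mathrm d(x,Q). \tag{3.3}$$

The function $\phi$ is 4-Lipschitz and $\theta^*+\rho\mathbf B\subseteq U$. Therefore

$$\frac1{\operatorname{vol}\mathbf B}\int_Ue^{M\phi}\ge\rho^ne^{M(\phi^*-4\rho)}=e^{M(\phi^*-5\rho)}.$$

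On the other hand, $\phi(\theta)\le\phi^*-2[\|\theta\|-2]_+$ and $M\ge n$. Integrating over level sets, we get

$$\frac1{\operatorname{vol}\mathbf B}\int_Ue^{M\phi}\le e^{M\phi^*}\int_0^\infty e^{-t}\Big(2+\frac t{2M}\Big)^ndt\le\frac43\,2^ne^{M\phi^*}\le\rho^{-n}e^{M\phi^*}=e^{M(\phi^*+\rho)}.$$

Together with (3.2), these estimates show that

$$\phi^*-6\rho-\frac{14}m\le\hat g(x)\le\phi^*.$$

The upper bound in (3.1) follows from (3.3) and $C_m\subseteq Q$. The lower bound follows from (3.3) and the inequality $G(x)\le t_1+\mathrm d(x,Q)$, which holds because $Q\subseteq C_1$ and $G$ is 1-Lipschitz. □

**Lemma 3.3.** *Let $\tau,\nu\in(0,1)$. Algorithm 1.3 can be implemented so that it returns a $\tau$-cut of $g_{m,\rho}$ at $x$ with probability at least $1-\nu$, at cost*

$$e^{O(M/m)}\,\mathrm{poly}(n,m,1/\rho,1/\tau,1/\nu).$$

*Proof.* One value of $\psi$ requires at most $n+1$ runs of Algorithm 1.2. On each simplex, every partial derivative of $\psi$ is a difference quotient along an edge of the grid, and so has modulus at most $3+8n$. Thus $\psi$ is $11n^{3/2}$-Lipschitz.

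For $s\in[0,M]$, let $\pi_s$ be the law on $U$ with density proportional to $e^{s(\langle\theta,x\rangle-\psi(\theta))}$. By (3.2), the exponent is within $7M/m$ of a concave function. Hence Lemma 2.3 applies to $\pi_s$ with $\beta=7M/m$.

Differentiating the logarithm of the normalizing integral with respect to $s$ and to $x$ gives

$$\hat g(x)=\frac1M\log\frac{\operatorname{vol}U}{\operatorname{vol}\mathbf B}-\rho-\frac7m+\frac1M\int_0^M\mathbb E_{\pi_s}[\langle\theta,x\rangle-\psi(\theta)]\,ds,\qquad\nabla\hat g(x)=\mathbb E_{\pi_M}\theta.$$

The quantities under the expectations have size $O(\sqrt n)$. In the first formula, draw $s$ uniformly from $[0,M]$. Take the total variation error of the samples to be a small multiple of $\tau/\sqrt n$. By Chebyshev's inequality, averages of $O(n/(\tau^2\nu))$ independent samples give both $\hat g(x)$ and $\nabla\hat g(x)$ within $\tau/3$, with probability at least $1-\nu$.

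In that event, the estimated tangent function differs from the true one by at most $\tau$ on $K$. Step 3 then returns a $\tau$-cut of $[\hat g]_+$. □

We can now prove the main result of the paper.

**Theorem 3.4.** *Suppose that* P1–P4 *and* (1.3) *hold. There is a continuous convex function $g:K\to\mathbb R$, determined by $K$ and $F$, with the following properties.*

(i) *For each $x\in K$,*

$$\frac{G(x)^2}{112}\le g(x)\le\mathrm d(x,S).$$

*In particular, $x$ solves EP if and only if $g(x)\le0$.*

(ii) *Given $x\in K$ and $\tau\in(0,1)$, a randomized method of cost $\mathrm{poly}(n,1/\tau)$ returns a $\tau$-cut of $g$ at $x$ with probability at least $2/3$.*

(iii) *For each $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that $g(x)\le\gamma$ whenever $G(x)\le2^{-C_\gamma n}$.*

*Proof.* For $i\ge2$, put

$$\rho_i:=2^{-i},\qquad m_i:=i\,2^i\left\lceil\frac n{\log(2n)}\right\rceil,\qquad g_i:=g_{m_i,\rho_i},$$

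and define $g:=\sum_{i\ge2}2^{-i}g_i$. Since $15/m_i\le8\cdot2^{-i}$, Lemma 3.2 gives

$$[G-14\cdot2^{-i}]_+\le g_i\le2\,\mathrm d(\cdot,S)\le4. \tag{3.4}$$

The series therefore converges uniformly, and its tail after the index $I$ is at most $2^{2-I}$. It follows that $g$ is continuous and convex, and that $g\le\mathrm d(\cdot,S)$.

If $G(x)>0$, choose $i$ with $G(x)/56<2^{-i}\le G(x)/28$. Then $i\ge2$ because $G\le2$, and (3.4) gives $g(x)\ge2^{-i}G(x)/2\ge G(x)^2/112$. This proves (i).

For (ii), take the least $I$ with $2^{2-I}\le\tau/2$. For $2\le i\le I$, compute a $\tau$-cut $\ell_i$ of $g_i$ by Lemma 3.3 with $\nu=1/(3I)$. If all these computations succeed, then $\sum_{i=2}^I2^{-i}\ell_i$ is a $\tau$-cut of $g$. The parameter $M$ belonging to $\rho_i$ equals $n\,i\,2^i\log2$, so $M/m_i\le\log(2n)$. Also, $m_i$ and $1/\rho_i$ are bounded by $\mathrm{poly}(n,1/\tau)$. Hence the total cost is polynomial.

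For (iii), take the least $I\ge2$ with $2^{2-I}\le\gamma$. If $G(x)\le(3m_I)^{-m_I}$, then $g_i(x)=0$ for all $i\le I$ by (3.1), and so $g(x)\le\gamma$. Finally, $m_I\log(3m_I)$ is at most $n$ times a constant depending only on $I$. □

**Remark 3.5.** Suppose that $K$ has a separation oracle and contains a ball of known radius $r_0$. Then the ellipsoid method with certificates of [19] can replace Lemma 2.2. The proof is unchanged, and the number of arithmetic operations in (ii) is also polynomial in $n$, $1/\tau$ and $\log(1/r_0)$.

## 4. Lower bound analysis for convex merit functions

This section shows that the exponentially small threshold in Theorem 3.4(iii) cannot be avoided. A narrow class of problems suffices.

Let $K=\mathbf B$, and let $\mathcal F_n$ consist of the firmly nonexpansive maps $F:\mathbf B\to\mathbb R^n$ with $F(0)=0$. For $F\in\mathcal F_n$, the bifunction $f(y,x):=\langle F(y),x-y\rangle$ satisfies P1–P4 and (1.3), and $0\in S$. We denote its dual gap function by $G_F$ and put $\varepsilon_0:=1/1600$.

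**Definition 4.1.** Let $k\ge2$ be an integer and let $\gamma\in(0,1/2]$. A family of convex functions $g_F:\mathbf B\to[0,1]$, $F\in\mathcal F_n$, is a *$(k,\gamma)$-family* if

(i) $g_F(x)\ge2\gamma$ whenever $G_F(x)\ge\varepsilon_0$;

(ii) $g_F\le\gamma$ on $\mathbf B$ whenever $\|F\|\le2^{-k}$ on $\mathbf B$.

No formula for $g_F$ and no regularity in $F$ are assumed. Since $G_F\le2\sup\|F\|$, condition (ii) holds if $g_F(x)\le\gamma$ whenever $G_F(x)\le2^{1-k}$.

Fix $k$ and put $\zeta:=1/(20k)$ and $b:=5\zeta$. For $1\le j\le k$, let

$$a_j:=\frac9{10}-2j\zeta\in\Big[\frac45,\frac9{10}\Big],\qquad h_j(s):=\left(\frac{[s]_+}{[s]_++jb}\right)^j,\qquad\Sigma_j:=\Big\{x:\|x\|^2=\frac{k+j}{2k}\Big\}.$$

For $x\in\Sigma_j$ and $y\in\mathbb R^n$, define

$$\xi_x(y):=\frac{\langle x,y\rangle}{\|x\|^2},\qquad A_x(y):=h_j(\xi_x(y)-a_j)\,x,\qquad F_x:=I-(I+A_x)^{-1}.$$

The map $A_x$ is the gradient of a convex function and vanishes at $0$. Hence the restriction of $F_x$ to $\mathbf B$ lies in $\mathcal F_n$. Three lemmas prepare the theorems of this section.

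**Lemma 4.2.** *If $x\in\Sigma_1$, then $G_{F_x}(x)\ge\varepsilon_0$. If $x\in\Sigma_k$, then $\|F_x\|\le2^{-k}$ on $\mathbf B$.*

*Proof.* Let $x\in\Sigma_1$, and let $s>0$ solve $s+h_1(s)=1/20$. Since $s+b\le1$, we have $h_1(s)\ge s$, and so $h_1(s)\ge1/40$. The point $y:=(a_1+1/20)x\in\mathbf B$ equals $(I+A_x)((a_1+s)x)$. Thus $F_x(y)=h_1(s)x$, and

$$\langle F_x(y),x-y\rangle\ge\frac1{40}\cdot\frac1{20}\,\|x\|^2\ge\varepsilon_0.$$

Now let $x\in\Sigma_k$, $y\in\mathbf B$ and $y':=(I+A_x)^{-1}y$. Then $\xi_x(y')\le\xi_x(y)\le1$, and therefore $\|F_x(y)\|=\|A_x(y')\|\le h_k(1/5)=(4/9)^k$. □

**Lemma 4.3.** *For $1\le j<k$ and all $X,Y\in\mathbb R$,*

$$h_j(X)(X-Y)+h_{j+1}(Y)(Y-X+b)\ge0.$$

*Proof.* If $Y\le X$, the claim follows from $0\le h_{j+1}(Y)\le h_j(Y)\le h_j(X)$. If $X<Y$ and $X\le0$, the first term vanishes and the second is nonnegative.

Let $0<X<Y$. The function $\chi(s):=\log\frac s{s+b}$ is concave on $(0,\infty)$, and $\log h_j(X)=j\chi(X/j)$. By Jensen's inequality,

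$$j\chi(X/j)+\chi(Y-X)\le(j+1)\,\chi\big(Y/(j+1)\big).$$

Exponentiating gives the claim. □

Call $(x,d)$ *admissible* if $x\in\Sigma_j$ for some $j<k$, $d\perp x$, and $\|d\|^2=1/(2k)=10\zeta$. Then $x\pm d\in\Sigma_{j+1}$. For $v\in\{x,x+d,x-d\}$, define the slab

$$W(v,d):=\{y\in\mathbb R^n:|\langle d,y-\xi_v(y)v\rangle|\le\zeta\}.$$

**Lemma 4.4.** *For each admissible pair $(x,d)$ there is a firmly nonexpansive map $F_{x,d}:\mathbb R^n\to\mathbb R^n$ such that*

$$F_{x,d}=F_v\ \text{ on }W(v,d)\quad\text{for each }v\in\{x,x+d,x-d\}. \tag{4.1}$$

*In particular, its restriction to $\mathbf B$ lies in $\mathcal F_n$.*

*Proof.* Let $\Gamma$ be the union of the three sets $\{(y,A_v(y)):y\in W(v,d)\}$. We claim that $\Gamma$ is monotone. Each $A_v$ is monotone, and $d$ may be replaced by $-d$, so two cases remain.

*Case 1: $y\in W(x,d)$ and $y'\in W(x+d,d)$.* Write $y=sx+z$ and $y'=t(x+d)+z'$ with $z\perp x$ and $z'\perp x+d$. Then $|\langle d,z\rangle|\le\zeta$ and $|\langle d,z'\rangle|\le\zeta$.

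Put $X:=s-a_j$ and $Y:=t-a_{j+1}$, so that $X-Y=s-t-2\zeta$. As $1/2\le\|x\|^2\le1$,

$$\langle x,y-y'\rangle=\|x\|^2(s-t)+\langle d,z'\rangle\ge\|x\|^2(X-Y).$$

If $h_{j+1}(Y)\ne0$, then $t>4/5$, and

$$\langle x+d,y'-y\rangle=\|x\|^2(t-s)+10\zeta t-\langle d,z\rangle\ge\|x\|^2(Y-X)+5\zeta\ge\|x\|^2(Y-X+b).$$

Multiply these inequalities by $h_j(X)$ and $h_{j+1}(Y)$, respectively, and add them. Lemma 4.3 gives $\langle A_x(y)-A_{x+d}(y'),y-y'\rangle\ge0$.

*Case 2: $y\in W(x+d,d)$ and $y'\in W(x-d,d)$.* Write $y=s(x+d)+z$ and $y'=t(x-d)+z'$ with $z\perp x+d$ and $z'\perp x-d$. Put $c:=\|x\pm d\|^2\ge20\zeta$. Then

$$p:=\langle x+d,y-y'\rangle\ge c(s-t)+20\zeta t-2\zeta,$$

$$q:=\langle x-d,y'-y\rangle\ge c(t-s)+20\zeta s-2\zeta.$$

With $H:=h_{j+1}(\cdot-a_{j+1})$, we must show that $H(s)p+H(t)q\ge0$. By symmetry we may assume $s\le t$. We may also assume $t>4/5$, since otherwise both terms vanish. Then

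$$q\ge(c-20\zeta)(t-s)+20\zeta t-2\zeta\ge0,$$

which settles the case $H(s)=0$. If $H(s)>0$, then $s>4/5$, so $p+q\ge0$ and $H(s)p+H(t)q\ge H(s)(p+q)\ge0$. The claim is proved.

Let $A$ be a maximal monotone extension of $\Gamma$, and put $F_{x,d}:=I-(I+A)^{-1}$. Take $y\in W(v,d)$ and let $y':=(I+A_v)^{-1}y$. Since $y-y'$ is a multiple of $v$, we have $y'\in W(v,d)$. Hence $(y',y-y')\in\Gamma$, and $F_{x,d}(y)=y-y'=F_v(y)$. Finally, $F_{x,d}(0)=0$ because $0\in W(x,d)$. □

**Theorem 4.5.** *The following assertions hold.*

(i) *If a randomized method of cost $N\ge1$ evaluates all members of a $(k,\gamma)$-family with accuracy $\tau=\gamma/(20k)$, then*

$$N\ge\frac\gamma{24k}\exp\Big(\frac{n-1}{400k}\Big).$$

(ii) *For $\gamma=\varepsilon_0/8$ and every $k$ larger than an absolute constant, some $(k,\gamma)$-family can be evaluated with any accuracy $\tau\in(0,1)$ at cost $\exp(O(n\log k/k))\,\mathrm{poly}(n,k,1/\tau)$.*

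*Proof.* (i) We may assume $n\ge k$, since otherwise the bound is less than 1. Let $(x,d)$ be admissible and let $v\in\{x,x\pm d\}$. Call $(v,d)$ *exposed* if the method, run with the oracle $F_v$ at the point $v$, queries a point outside $W(v,d)$ with probability at least $1/3$.

Suppose that $(v,d)$ is not exposed. Run the method at $v$ with the oracles $F_v$ and $F_{x,d}$, using the same random choices. By (4.1), the two runs coincide with probability greater than $2/3$. So with positive probability they coincide and are both correct. This gives

$$|g_{F_v}(v)-g_{F_{x,d}}(v)|\le2\tau. \tag{4.2}$$

Let $e_0,\dots,e_{k-1}$ be a uniformly random orthonormal system. Put

$$d_j:=\frac{e_j}{\sqrt{2k}},\qquad T_1:=\Big\{\sqrt{\tfrac{k+1}{2k}}\,e_0\Big\},\qquad T_{j+1}:=\{x\pm d_j:x\in T_j\}.$$

Then $T_j\subseteq\Sigma_j$. Let $v$ be the point of $T_j$ or $T_{j+1}$ given by a fixed choice of signs. By rotation invariance, given $v$, the component of $d_j$ orthogonal to $v$ is uniform on a sphere in $v^\perp$ of radius at most $(2k)^{-1/2}$. The run with the oracle $F_v$ at $v$ depends only on $v$ and the method's own random choices. Hence (2.2), a union bound over the queries, and Markov's inequality give

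$$\mathbb P\{(v,d_j)\text{ is exposed}\}\le\beta:=6N\exp\Big(-\frac{n-1}{400k}\Big).$$

Let $p_j$ and $p'_j$ be the proportions of points $v$ in $T_j$ and in $T_{j+1}$, respectively, for which $(v,d_j)$ is exposed. Fix an orthonormal system with $\sum_{j<k}(p_j+p'_j)\le2k\beta$. Let $\mu_j$ be the average of $g_{F_v}(v)$ over $v\in T_j$.

For $x\in T_j$ and $d=d_j$, convexity gives

$$g_{F_{x,d}}(x)\le\tfrac12g_{F_{x,d}}(x+d)+\tfrac12g_{F_{x,d}}(x-d). \tag{4.3}$$

Use (4.2) at the pairs that are not exposed, and the range $[0,1]$ at the others. Averaging over $x\in T_j$ yields $\mu_j\le\mu_{j+1}+4\tau+p_j+p'_j$. By Lemma 4.2, $\mu_1\ge2\gamma$ and $\mu_k\le\gamma$. Therefore

$$\gamma\le4k\tau+2k\beta\le\frac\gamma2+2k\beta,$$

which is the stated bound.

(ii) Let $\rho:=\varepsilon_0/24$, let $m$ be the largest integer with $(3m)^m\le2^{k-1}$, and put $g_F:=g_{m,\rho}/2$. The number $m$ has order $k/\log k$, so $15/m\le\varepsilon_0/4$ for large $k$.

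Since $0\in C_m$, (3.1) shows that $0\le g_F\le1$, and that $g_F(x)\ge\varepsilon_0/4$ whenever $G_F(x)\ge\varepsilon_0$. If $\|F\|\le2^{-k}$ on $\mathbf B$, then $C_m=\mathbf B$ and $g_F=0$. Lemma 3.3 gives the cost. □

**Remark 4.6.** (a) For fixed $\gamma$, evaluation at cost $\mathrm{poly}(n,1/\tau)$ forces $k\ge cn/\log n$ for large $n$, with some $c>0$. So the exponent in Theorem 3.4(iii) is optimal up to a factor $\log n$.

(b) Suppose that the $g_F$ are convex and $\omega_1(G_F)\le g_F\le\omega_2(G_F)$. Here $\omega_1,\omega_2:[0,2]\to[0,\infty)$ are nondecreasing and independent of $n$, $\omega_1(t)>0$ for $t>0$, and $\omega_2(t)\to0$ as $t\to0$. After scaling, this is a $(k,\gamma)$-family with $k$ and $\gamma$ independent of $n$. Evaluation with a certain constant accuracy therefore has exponential cost, however slowly $\omega_2$ tends to zero. In particular, this applies to $G$ itself, and so to the absolute control.

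(c) There is no such obstruction for gradient maps $F=\nabla\varphi$. The convex function $\varphi-\min\varphi$ lies between $G_F$ and $2\sup\|F\|$. It can be evaluated at polynomial cost by Lemma 2.2 and integration of $F$ along a segment.

The obstruction persists when the operator is given explicitly. By a *program* for $F$ we mean one that computes $F(y)$, for rational $y\in\mathbf B$, to any requested number of digits. Its running time is bounded by a fixed polynomial in its own length, the length of $y$ and the number of digits.

**Theorem 4.7.** *Fix $k$ and $\gamma$, and let a $(k,\gamma)$-family be given for each $n$. Suppose that a randomized polynomial-time algorithm evaluates $g_F(x)$ with accuracy $\tau=\gamma/(20k)$ from any program for $F\in\mathcal F_n$ and any rational $x\in\mathbf B$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We first make the maps $F_{x,d}$ computable. The three maps and slabs in (4.1) depend only on the projection of $y$ onto the plane spanned by $x$ and $d$, and the values lie in that plane. In the basis $x/\|x\|$, $d/\|d\|$, condition (4.1) defines a firmly nonexpansive semialgebraic map on a union of three strips. This map depends only on $j$ and $k$.

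Over any real closed field, a nonexpansive semialgebraic map has a nonexpansive semialgebraic extension to the whole space [3]. Apply this to $2F_{x,d}-I$ on the strips, over the real algebraic numbers, and transfer the result to $\mathbb R$. Compose the resulting firmly nonexpansive planar map with the projection. This gives a choice of $F_{x,d}$ built from finitely many fixed planar semialgebraic maps. By quantifier elimination and bisection, it is computable in polynomial time, as is each $F_v$.

*A finite family of admissible pairs.* Take a Boolean formula with $l$ variables and at most one satisfying assignment. Choose an even $r$ such that $R:=2^r$ satisfies $64l\zeta^{-6}<R\le256l\zeta^{-6}$. Identify the field $\mathbb F$ of $R$ elements with $\{0,1\}^r$. Identify an assignment $w$ with the polynomial over $\mathbb F$ of degree less than $l$ whose coefficients are its bits. Put

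$$q:=(2k)!,\qquad\Omega:=\mathbb F\times\mathbb Z_q^r\times\{1,\dots,2k\},\qquad n:=2k|\Omega|.$$

Then $n$ is a perfect square and is polynomial in $l$. Split the coordinates of $\mathbb R^n$ into blocks of size $2k$ indexed by $\Omega$.

For $j<k$, choose $x$ uniformly among the vectors having exactly $k+j$ nonzero entries in each block, all equal to $\pm n^{-1/2}$. Choose $d$ uniformly among the vectors having exactly one nonzero entry in each block, equal to $\pm n^{-1/2}$ and lying outside the support of $x$. Then $(x,d)$ is admissible, and each of $x\pm d$ is uniform among the vectors of the first kind with $j+1$ in place of $j$.

Let $\Delta(v)$ denote the left side of (4.2). Take expectations in (4.3), sum over $j$, and use Lemma 4.2. This gives

$$\gamma\le\sum_{j<k}\mathbb E\big[\Delta(x)+\tfrac12\Delta(x+d)+\tfrac12\Delta(x-d)\big].$$

Since $\Delta\le1$, there are $j<k$ and $\sigma\in\{0,1,-1\}$ such that $v:=x+\sigma d$ satisfies

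$$\mathbb P\Big\{\Delta(v)\ge\frac\gamma{4k}\Big\}\ge\frac\gamma{4k}. \tag{4.4}$$

*Encoding an assignment.* Given $v$, the blocks of $d$ are independent, and each is uniform on a set of $q'$ candidates. Here $q'=2(k-j)$ if $\sigma=0$, and $q'=k+j+1$ otherwise; in both cases $q'$ divides $q$.

Number the candidates by $\mathbb Z_{q'}$ so that their inner products depend only on the difference of their numbers. For $\sigma\neq0$ any numbering works. For $\sigma=0$, give opposite vectors numbers that differ by $q'/2$. Then shift the numbering cyclically by a uniformly random amount, independently in each block.

Let $d_w$ take, in the block $(i,s,t)\in\Omega$, the candidate with number $\langle w(i),s\rangle\bmod q'$. For each fixed $w$, the pair $(v,d_w)$ has the same law as $(v,d)$.

For $i,\alpha\in\mathbb F$, let $u_{i,\alpha}$ be the vector supported on the blocks with first index $i$ whose block $(i,s,t)$ is the candidate with number $\langle\alpha,s\rangle\bmod q'$ minus the mean of the candidates. For $\alpha\ne\alpha'$, the residue $\langle\alpha-\alpha',s\rangle$ is uniform in $\mathbb Z_{q'}$ as $s$ varies. Hence the vectors $u_{i,\alpha}$ are pairwise orthogonal. They have equal norms, at most $R^{-1/2}$.

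The vector of block means is $\sigma v/(k+j+1)$, which is the projection of $d_w$ onto $\mathbb Rv$. Therefore

$$\langle d_w,y-\xi_v(y)v\rangle=\sum_{i\in\mathbb F}\langle u_{i,w(i)},y\rangle. \tag{4.5}$$

*Decoding.* For $y\in\mathbf B$, let $\Lambda(y):=\{(i,\alpha):|\langle u_{i,\alpha},y\rangle|\ge\zeta/(2R)\}$. By Bessel's inequality, $\sum_{i,\alpha}\langle u_{i,\alpha},y\rangle^2\le1/R$, so $|\Lambda(y)|\le4R/\zeta^2$.

Suppose that $y\notin W(v,d_w)$, and let $L$ be the number of indices $i$ with $(i,w(i))\in\Lambda(y)$. By (4.5) and the Cauchy–Schwarz inequality, $\zeta/2\le\sqrt{L/R}$. Thus

$$L\ge\zeta^2R/4>\sqrt{l\,|\Lambda(y)|}.$$

The algorithm of Guruswami and Sudan [13] lists, in time polynomial in $|\Lambda(y)|$ and $R$, all polynomials of degree at most $l$ whose graphs contain more than $\sqrt{l\,|\Lambda(y)|}$ points of $\Lambda(y)$. So $w$ is on this list.

*The reduction.* Consider the following program. Given $y$, compute the list. If it contains a satisfying assignment $w$, return $F_{v-\sigma d_w,\,d_w}(y)$; otherwise return $F_v(y)$. For an unsatisfiable formula, the program computes $F_v$. If $w$ is the unique satisfying assignment, then by (4.1) it computes $F_{v-\sigma d_w,\,d_w}$ on all of $\mathbf B$.

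Apply the assumed algorithm at $v$ to this program and to a program for $F_v$, reducing the error probability by taking medians. When both estimates are correct, they differ by at most $2\tau$ in the unsatisfiable case. In the satisfiable case they differ by at least $3\tau$ on the event in (4.4). A constant number of trials for each pair $(j,\sigma)$ therefore distinguishes the two cases with bounded error.

Fixing the variables one at a time, we can then find and verify the unique satisfying assignment in randomized polynomial time. By the theorem of Valiant and Vazirani [20], this implies $\mathrm{NP}=\mathrm{RP}$. □

## 5. Examples

The first example concerns the relative control. The second shows that monotonicity in Theorem 3.4 cannot be replaced by solvability of CFP.

**Example 5.1.** Take a graph on $\{1,\dots,n\}$ with independence number $\alpha$. Let $K:=[0,1]^n$ and $f(y,x):=\langle F(y),x-y\rangle$, where

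$$F(y):=-(1,\dots,1)^T+4n^4\sum_{(i,j)}\big(2y_iy_je_i-y_i^2e_j\big).$$

The sum runs over ordered pairs of adjacent vertices, and the $e_i$ are the coordinate vectors. We omit the normalization, since the relative control is invariant under scaling.

The symmetric part of the Jacobian of each summand is $2y_je_ie_i^T$, so $F$ is monotone on $K$. Moreover,

$$f(y,0)=\sum_iy_i-4n^4\sum_{(i,j)}y_i^2y_j.$$

If two adjacent coordinates exceed $1/(2n)$, this value is at most $0$. Otherwise it is at most $\alpha+1/2$. The indicator vector of a largest independent set gives the value $\alpha$. Hence $\alpha\le G(0)\le\alpha+1/2$.

For every $\delta>0$, approximating $\alpha$ within a factor $n^{1-\delta}$ is NP-hard [21]. So the relative control is NP-hard for every fixed $\eta$, already for quadratic monotone maps on a cube.

**Example 5.2.** Let $K:=\mathbf B$. Take random orthogonal vectors $x$ and $d$ of norm $1/2$, and put

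$$F(y):=2\big[\tfrac14-\|y-x\|\big]_+\,x.$$

This map is 1-Lipschitz, and $0$ solves its CFP. The choice $y=3x/4$ shows that $G_F(x)\ge1/64$.

Suppose that each such map has a convex merit function with $g_F(x)\ge\gamma$, and that the zero map has the merit function $0$. Let $v=x\pm d$. Given $v$, the component of $x$ orthogonal to $v$ has norm $\sqrt2/4$ and a uniformly random direction $u$. Since $\sqrt2/4-1/4>1/10$, the relation $F(y)\ne0$ implies $\langle u,y\rangle>1/10$.

Consider a method of accuracy $\tau<\gamma/2$ and cost $N<e^{(n-1)/200}/12$. By (2.2) and the argument for (4.2), with the zero map in place of $F_v$, there are $x$ and $d$ such that $g_F(x\pm d)\le2\tau$. Convexity then gives $g_F(x)<\gamma$, a contradiction. So the cost must be exponential.

The results and examples lead to the following conclusions.

- For general monotone problems, the most violated constraint of the original CFP is intractable under either control.
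- Under P1–P4, an equivalent convex inequality with a tractable control always exists. Its exponentially small threshold is unavoidable in the sense of Theorem 4.5.
- The logarithmic gap in Theorem 4.5 remains open. We also do not know whether Theorem 3.4 holds for deterministic methods, at cost polynomial in $\log(1/\tau)$, or for pseudomonotone bifunctions.
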